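# A Short Proof of the Out-of-Distribution Generalization Formula for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine is often tested on a distribution other than the one it was trained on. Canatar, Bordelon and Pehlevan computed its average error in this situation with the replica method, treating the kernel features as Gaussian and the sample size $P$ as large. We give a short rigorous proof of their formula under these premises, with an error of order $P^{-1/2}$. The spectrum, target, test distribution and ridge are arbitrary, provided the denominator of the formula stays away from zero. The argument also covers non-Gaussian features with concentrated quadratic forms. Its core is a single leave-one-out expansion of the debiased estimator. Solvable examples show that the formula is not an identity for every kernel, and that our error bound has the right order.

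## 1 Introduction

The performance of a learning algorithm can change substantially when its test inputs and training inputs follow different laws. For kernel regression, Canatar, Bordelon and Pehlevan [1, Proposition 1] expressed the dataset-averaged out-of-distribution (OOD) error through the kernel spectrum, the target, and a matrix of eigenfunction overlaps. Their replica calculation is, as they point out, not rigorous. It also has two premises: projections of the features are replaced by Gaussian variables, and $P\to\infty$.

Rigorous formulas of this kind have since been obtained by random matrix methods [2–6]. These proofs approximate products of two resolvents, either by perturbing a result for one resolvent or by analyzing each product separately.

Here we prove the formula without approximating any such product. We write the estimator in terms of an average of $P$ exchangeable vectors, and remove one sample to compute the second moment of that average. This produces four terms. One is the predicted variance, and the other three are small by Cauchy–Schwarz.

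Read as an exact equality for all kernels and distributions, the proposition of [1] is false (Section 3). We prove it in the asymptotic sense in which it was derived, with a finite-sample error bound, and we extend it beyond Gaussian features. The complete proof is in the Supplemental Information (SI).

## 2 OOD Generalization Error from a Leave-One-Out Expansion

### 2.1 Problem setup

The inputs $x^1,\dots,x^P$ are i.i.d. with law $p$, and the labels are $y^\mu=\bar f(x^\mu)+\epsilon^\mu$. The noise is centered and independent of the inputs, with $\mathbb E[\epsilon^\mu\epsilon^\nu]=\varepsilon^2\delta_{\mu\nu}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$. For $\lambda>0$ and a test distribution $\tilde p$, set

$$
f_{\mathcal D}=\operatorname*{argmin}_{f\in\mathcal H}\ \sum_{\mu=1}^P\big(f(x^\mu)-y^\mu\big)^2+\lambda\|f\|_{\mathcal H}^2,
\qquad
E_g=\mathbb E\|f_{\mathcal D}-\bar f\|_{\tilde p}^2 .
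$$

This normalization of $\lambda$ is the one in the energy function of [1]. We write $\|\cdot\|_{\tilde p}$ for the $L^2(\tilde p)$ norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

We use a Mercer decomposition with $M\le\infty$ modes:

$$
K(x,x')=\Phi(x)^\top\Lambda\Phi(x'),\qquad \int\Phi\Phi^\top dp=I,\qquad \Lambda=\operatorname{diag}(\eta_\rho),\qquad \operatorname{Tr}\Lambda<\infty .
$$

The expansion is required for every $x$, but only for $x'$ in a set of full $p$-measure. The target is $\bar f=\bar a^\top\Phi$ in $L^2(p)$. Zero eigenvalues are allowed, so every square-integrable target is covered, whether or not it lies in $\mathcal H$.

Let $\kappa>0$ be the unique solution of $1=\lambda/\kappa+\sum_\rho\eta_\rho/(P\eta_\rho+\kappa)$. Define

$$
L=P\Lambda(P\Lambda+\kappa)^{-1},\qquad b=(I-L)\bar a,\qquad \gamma=\frac{\operatorname{Tr}L^2}{P},\qquad R=\frac{\varepsilon^2+|b|^2}{1-\gamma}.
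$$

Note that $\gamma\le\operatorname{Tr}L/P=1-\lambda/\kappa<1$. The test distribution enters through

$$
A=\int(L\Phi)(L\Phi)^\top d\tilde p,\qquad \gamma'=\frac{\operatorname{Tr}A}{P}.
$$

The predicted mean estimator and predicted error are

$$
f_\kappa=\Phi^\top L\bar a=\sum_\rho\frac{P\eta_\rho}{P\eta_\rho+\kappa}\,\bar a_\rho\phi_\rho,
\qquad
\widehat E_g=\|\bar f-f_\kappa\|_{\tilde p}^2+\gamma'R. \tag{1}
$$

### 2.2 Overview of the proof

Write $f_{\mathcal D}=\hat a^\top\Phi=\sum_\mu\alpha_\mu K(\cdot,x^\mu)$. Elementary algebra gives the exact identity

$$
\hat a=L(\bar a+\xi),\qquad \xi=\frac1P\sum_{\mu=1}^P\big[\kappa\alpha_\mu\Phi(x^\mu)-(\bar a-\hat a)\big].
$$

Formula (1) says that $\xi$ acts like centered white noise of variance $R/P$.

A trace computation shows that $\kappa\alpha_\mu$ is close to the residual at $x^\mu$ of the fit that omits sample $\mu$. Each summand of $\xi$ is therefore nearly centered given the other samples. Exchangeability then gives $\mathbb E\xi\approx0$ and $\mathbb E[\xi^\top A\xi]\approx\gamma'R_*$, where $R_*$ is the mean squared leave-one-out residual. Applied with $\tilde p=p$, the same estimate reads $R_*\approx\varepsilon^2+|b|^2+\gamma R_*$, so $R_*\approx R$.

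### 2.3 Main Result

Let $z=\Phi(x)$ with $x\sim p$. Either of the following hypotheses suffices. The first is the feature model of the replica calculation.

**(G)** The coordinates of $z$ are independent standard Gaussians, and $\gamma\le\gamma_0<1$. In this case put $\tau=1$.

**(M)** We have $\lambda+\operatorname{Tr}\Lambda\le\nu\lambda$. There are $\tau\ge1$ and constants $c_q$ such that, for all $q\ge2$ and all finitely supported vectors $u$ and matrices $B$,

$$
\|u^\top z\|_{L^q}\le c_q|u|,\qquad \|z^\top Bz-\operatorname{Tr}B\|_{L^q}\le c_q\tau\|B\|_F. \tag{2}
$$

Gaussian features satisfy (2) with $\tau=1$, by the Hanson–Wright inequality.

**Proposition 1.** *Assume (G) or (M), and let $\tilde p$ be any test distribution for which $\gamma'$ and $\widehat E_g$ are finite. There is a constant $C$, depending only on $\gamma_0$ under (G) and only on $\nu,(c_q)$ under (M), such that for $P\ge C\tau^2$ and $\delta=\tau/\sqrt P$,*

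$$
\|\mathbb Ef_{\mathcal D}-f_\kappa\|_{\tilde p}\le C\delta\sqrt{R\|A\|}, \tag{3}
$$

$$
\Big|\sqrt{E_g}-\sqrt{\widehat E_g}\Big|\le C\delta\sqrt{R(\gamma'+\|A\|)}. \tag{4}
$$

*Remark 1.* Equation (1) is the formula of [1]. With the overlap matrix $\mathscr O=\int\Phi\Phi^\top d\tilde p$, we have $A=L\mathscr OL$. When the expansion of $\bar f$ also holds under $\tilde p$, as it does in [1, Proposition 1], the first term of $\widehat E_g$ is $b^\top\mathscr Ob$. Rearranging gives

$$
\widehat E_g=\frac{\gamma\varepsilon^2+|b|^2}{1-\gamma}+\frac{\gamma'-\gamma}{1-\gamma}\,\varepsilon^2+b^\top\Big(\mathscr O-\frac{1-\gamma'}{1-\gamma}I\Big)b,
\qquad b=\kappa(P\Lambda+\kappa)^{-1}\bar a .
$$

*Remark 2.* If $\mathscr O$ is bounded, (4) gives $|E_g-\widehat E_g|\le C\delta\|\mathscr O\|R$. Even if it is not, $E_g/\widehat E_g\to1$ whenever $R>0$, $\delta\to0$ and $\tau^2\|A\|/\operatorname{Tr}A\to0$. This follows from (4) and $\widehat E_g\ge R\operatorname{Tr}A/P$.

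*Remark 3.* Every ingredient of the problem may vary with $P$, and no relation between $M$ and $P$ is prescribed. Under (G) the ridge may tend to zero at any rate. For fixed $\lambda$ and bounded $\operatorname{Tr}\Lambda$ the condition on $\gamma$ is automatic, because $1-\gamma\ge\lambda/(\lambda+\operatorname{Tr}\Lambda)$.

## 3 Solvable Models

### 3.1 A hypothesis on the features is needed

Let $p=\tilde p$ be uniform on $M=2P$ points. Take $K(x,x')=\mathbf 1\{x=x'\}$, $\bar f=1$ and $\varepsilon=0$. Then $\kappa$ and $\widehat E_g$ do not depend on $P$. As $\lambda\to0$ we get $L\to I/2$, $\gamma\to1/2$ and $\widehat E_g\to1/2$.

The estimator vanishes at unseen points, so $E_g\ge(1-\frac1{2P})^P\to e^{-1/2}>0.6$. For a small fixed $\lambda$, the formula therefore fails even as $P\to\infty$.

### 3.2 Linear regression and the condition on $\gamma$

Take $x\sim\mathcal N(0,I_M)$, $\Phi(x)=x$ and $\Lambda=I$. Then $\gamma\le\min(M/P,P/M)$, so Proposition 1 holds uniformly in $\lambda$ when $P/M$ stays away from $1$.

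Some such restriction is unavoidable. Let $M=P+1$, $\tilde p=p$, $\varepsilon>0$ and $\lambda\to0$. Then $\widehat E_g$ stays finite. The noise contribution to $E_g$ increases to $\varepsilon^2\,\mathbb E\operatorname{Tr}(ZZ^\top)^{-1}=\infty$, where $Z$ is the $P\times(P+1)$ data matrix.

### 3.3 The error term is attained

Take $x\sim\mathcal N(0,I_2)$, $\Phi(x)=x$, $\Lambda=\operatorname{diag}(1,\frac12)$, $\lambda=P$, $\varepsilon=0$ and $\bar a=(2,\frac32)$. Let $\tilde p$ be the point mass at $u=(1,-1)$. Up to errors of order $1/P$, $L$ equals $L_0=\operatorname{diag}(\frac12,\frac13)$ and $b$ equals $b_0=(1,1)$. Since $u^\top b_0=0$, we have $P\widehat E_g\to|b_0|^2|L_0u|^2=26/36$.

With $S=P^{-1}\sum_\mu x^\mu x^{\mu\top}$, the normal equations give $\hat a-L_0\bar a=(S+\Lambda^{-1})^{-1}(S-I)b_0$. By the central limit theorem and Fatou's lemma,

$$
\liminf_{P\to\infty}PE_g\ge|b_0|^2|L_0u|^2+(b_0^\top L_0u)^2=27/36 .
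$$

Hence the term $\|A\|$ in (4) cannot be dropped, and the rate $P^{-1/2}$ cannot be improved.

## 4 Discussion

The closest rigorous statement we know is that of Patil, Du and Tibshirani [2, Proposition 1]. They obtain the OOD risk from resolvent equivalents when $M$ is proportional to $P$ and the covariance is well conditioned. Louart [3] treats products of resolvents by an additive deformation and Cauchy's formula. For infinitely many modes, Cheng and Montanari [4] obtain the in-distribution risk by a leave-one-out interpolation. Misiakiewicz and Saeed [5] prove equivalents for a family of higher-order functionals, which Wu, Chen, Misiakiewicz and Mondelli [6] extend to asymmetric ones. Our condition (2) is a moment version of the assumption on low-degree features in [5]. Replica-free derivations at a physics level of rigor appear in [7–9], and failures of the in-distribution formula on low-dimensional data are studied in [10].

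Several ingredients of our proof are borrowed. The vector $\xi$ is the error of a debiased estimator with a degrees-of-freedom adjustment, of the kind studied by Bellec and Zhang [11]. Its interpretation as white noise is the sequence model of [4, 12]. Lemma 2 uses the rank-one technique of Silverstein and Bai [13]. Lemma 1 uses the spectral splitting of [14] and the small-ball method of [15].

The simplification comes from computing the second moment of $\xi$ directly, in equation (SI.9). Signal and noise are handled together, and the test distribution enters only through a deterministic matrix. The factor $1/(1-\gamma)$ comes from a scalar linear equation. No fixed point is differentiated, and no interpolation or complex analysis is used. The outside inputs are standard probability inequalities, which serve only to bound orders of magnitude.

The result has limitations. First, like the proposition of [1], it concerns the dataset average, whereas [4–6] give high-probability statements. Second, it does not cover the weaker moment conditions and negative ridge of [2], or the heavy-tailed high-degree features of [5]. Third, it does not establish (2) for any real dataset.

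---

# Supplemental Information

## SI.1 Proof of Proposition 1

### SI.1.1 Notation and exact identities

We assume $M<\infty$ until Section SI.1.6. No constant will depend on $M$.

The estimator is linear in the labels, so only the first two moments of the noise matter. We may thus take the $\epsilon^\mu$ to be independent and uniform on $\{\pm\varepsilon\}$. Dividing $K$ and $\lambda$ by $\kappa$ changes neither $f_{\mathcal D}$, $L$ nor the hypotheses, so we also take $\kappa=1$. Then

$$
L=P\Lambda(I-L),\qquad \lambda+\operatorname{Tr}L/P=1. \tag{SI.1}
$$

Assume $\delta\le1$. For a random $X$ and a deterministic $u\ge0$, we write $X=O(u)$ if, for each $q$, $\|X\|_{L^q}\le C_qu$ once $P\ge P_q$. Here $C_q$ and $P_q$ depend only on $q$ and the constants named in Proposition 1. By Hölder's inequality, such bounds can be multiplied. If a matrix $B$ is independent of $z$ and $\|B\|_F=O(u)$, then (2) and Minkowski's inequality give

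$$
|Bz|=O(u),\qquad z^\top Bz=\operatorname{Tr}B+O(\tau u). \tag{SI.2}
$$

For a set of $n$ samples, let $Z$ be the $n\times M$ matrix with rows $z_\mu^\top=\Phi(x^\mu)^\top$. Define

$$
G=(Z\Lambda Z^\top+\lambda)^{-1},\qquad W=GZ\Lambda,\qquad H=\Lambda(I-Z^\top W),\qquad N=H+\frac{I-Z^\top W}{P},
$$

$$
\alpha=Gy,\qquad \hat a=\Lambda Z^\top\alpha=W^\top y,\qquad \Delta=\bar a-\hat a,\qquad \xi=\frac{Z^\top\alpha}{P}-\Delta .
$$

With $T=\Lambda^{1/2}Z^\top Z\Lambda^{1/2}$ and $\Pi=T(T+\lambda)^{-1}$, we have $H=\Lambda^{1/2}(I-\Pi)\Lambda^{1/2}$. In particular $0\preceq H\preceq\Lambda$. By (SI.1),

$$
L\xi=(I-L)\hat a-L\Delta=\hat a-L\bar a=b-\Delta,\qquad LN=H. \tag{SI.3}
$$

Now add a sample with features $z$ and noise $\epsilon$, and mark the updated quantities by $+$. Put

$$
r=z^\top\Delta+\epsilon,\qquad s=\lambda+z^\top Hz,\qquad \beta=r/s .
$$

Block inversion gives $\alpha_+=(\alpha-\beta Wz,\ \beta)$, and shows that $1/s$ is the last diagonal entry of $G_+$. Together with the Sherman–Morrison formula, this yields

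$$
\hat a_+=\hat a+\beta Hz,\qquad \xi_+=\xi+\beta Nz,\qquad H_+=H-\frac{Hzz^\top H}{s}. \tag{SI.4}
$$

Reading off the coefficient of the new label in $\hat a_+=W_+^\top y_+$, we see that the last row of $W_+$ is $z^\top H/s$.

### SI.1.2 Orders of magnitude

**Lemma 1.** *For $P-2\le n\le P$, each of $\|G\|$, $\operatorname{Tr}H$, $P\|H\|$ and $P\|W\|^2$ is $O(1)$.*

*Proof.* Let $H^\circ,W^\circ$ be $H,W$ with $\lambda$ replaced by $1$. Since $\lambda\le1$, we have $H\preceq H^\circ$. Also $W=(I+(1-\lambda)G)W^\circ$ and $W^\circ=ZH^\circ$, so that

$$
W^{\circ\top}W^\circ=\Lambda^{1/2}T(T+1)^{-2}\Lambda^{1/2}\preceq\Lambda^{1/2}(T+1)^{-1}\Lambda^{1/2}=H^\circ .
$$

It therefore suffices to bound $\|G\|$, $\operatorname{Tr}H^\circ$ and $P\|H^\circ\|$.

*Case (G).* We use two facts about an $i\times j$ standard Gaussian matrix $X$ [16, Propositions 10.1, 10.3 and A.3].

- For deterministic $B$, $\|XB\|=O(\sqrt i\,\|B\|+\|B\|_F)$.
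- For $2\le i\le j$ and $t>0$, $\Pr\big(\|X^\dagger\|\ge te\sqrt j/(j-i+1)\big)\le t^{-(j-i+1)}$. Hence $\|(XX^\top)^{-1}\|=O(1/P)$ when $j\asymp P$ and $i/j$ stays below a constant less than $1$. The case $i=1$ follows by adding a row.

Put $c=1-\gamma_0$, so that $(1+c)\gamma\le1-c^2$. Call $\rho$ a head mode if $L_{\rho\rho}^2>1/(1+c)$, and a tail mode otherwise. There are at most $(1-c^2)P$ head modes. By (SI.1), tail modes satisfy $\eta_\rho\le CL_{\rho\rho}/P$. Thus $\|\Lambda_{\rm t}\|\le C/P$ and $\operatorname{Tr}\Lambda_{\rm t}\le C$, and $S=I+Z_{\rm t}\Lambda_{\rm t}Z_{\rm t}^\top$ has norm $O(1)$.

By Woodbury's identity, the head block of $H^\circ$ is

$$
(\Lambda_{\rm h}^{-1}+Z_{\rm h}^\top S^{-1}Z_{\rm h})^{-1}\preceq\|S\|\,(Z_{\rm h}^\top Z_{\rm h})^{-1}.
$$

The tail block is at most $\Lambda_{\rm t}$. Both blocks have norm $O(1/P)$ and trace $O(1)$. The same holds for $H^\circ$, because it is positive semidefinite.

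To bound $G$, sort the eigenvalues in decreasing order and put $m=\lfloor(1+c)P\rfloor$. Let $Z_j$ be the $j$th complete block of $m$ consecutive columns of $Z$. Set $\omega_j=m\eta_{jm}$ and $Y_j=m\|(Z_jZ_j^\top)^{-1}\|=O(1)$. By monotonicity, (SI.1) and Cauchy–Schwarz,

$$
\lambda+\sum_j\omega_j\ \ge\ \lambda+\sum_{\rho>m}\eta_\rho\ \ge\ 1-\frac1P\sum_{\rho\le m}L_{\rho\rho}\ \ge\ 1-\sqrt{1-c^2}.
$$

Since $Z\Lambda Z^\top\succeq\sum_j(\omega_j/Y_j)I$, convexity of $t\mapsto1/t$ gives

$$
\|G\|\le\frac{\lambda+\sum_j\omega_jY_j}{(\lambda+\sum_j\omega_j)^2}=O(1).
$$

*Case (M).* Here $1\le\lambda+\operatorname{Tr}\Lambda\le\nu\lambda\le\nu$, so $\|G\|\le\nu$ and $\operatorname{Tr}H^\circ\le\nu$. We may assume $\Lambda\ne0$. With $\psi_\mu=\Lambda^{1/2}z_\mu$,

$$
\|H^\circ\|^{-1}=\inf_{|\Lambda^{1/2}w|=1}\Big(|w|^2+\sum_\mu(w^\top\psi_\mu)^2\Big).
$$

Let $\chi(t)=\min(|t|,1)$. By (2) and the Paley–Zygmund inequality, there is a constant $c>0$ with $\mathbb E\chi(w^\top\psi_1)\ge3c$ for every $w$ in this infimum. Put $\theta=c/(2\sqrt\nu)$ and

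$$
U=\sup_{|w|\le\theta\sqrt n}\Big(\mathbb E\chi(w^\top\psi_1)-\frac1n\sum_\mu\chi(w^\top\psi_\mu)\Big).
$$

Symmetrization and the contraction inequality give $\mathbb EU\le2\theta\sqrt{\operatorname{Tr}\Lambda}\le c$. The bounded differences inequality then gives $\Pr(U>2c)\le e^{-2c^2n}$.

If $U\le2c$, every $w$ in the infimum has either $|w|^2>\theta^2n$ or $\sum_\mu(w^\top\psi_\mu)^2\ge c^2n$, so $\|H^\circ\|\le C/n$. On the remaining, exponentially unlikely event we have $\|H^\circ\|\le\nu$. ∎

From now on the two cases are treated together. In both, $1-\gamma$ is bounded below. For deterministic $B$, Lemma 1 gives

$$
\|H\|_F=O(P^{-1/2}),\qquad \|BH\|_F+\|BN\|_F=O(\|B\|_F/P),\qquad |\Delta|=O(\sqrt R). \tag{SI.5}
$$

The first bound uses $\|H\|_F^2\le\|H\|\operatorname{Tr}H$. The second uses $\|BZ^\top\|_F=O(\sqrt P\|B\|_F)$. For the third, substitute $\bar a=b+P\Lambda b$ and $W^\top Z\Lambda=\Lambda-H$ to get

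$$
\Delta=b+PHb-W^\top(Zb+\boldsymbol\epsilon),
$$

where $\boldsymbol\epsilon$ is the noise vector, and note that $|Zb+\boldsymbol\epsilon|=O(\sqrt{PR})$.

### SI.1.3 The self-consistent equation

Unmarked quantities now refer to the first $P-1$ samples, and $(z,\epsilon)$ is the last sample. Quantities marked $+$ thus refer to the full dataset.

**Lemma 2.** *For deterministic $B\succeq0$, put $e_B=(\delta\operatorname{Tr}B+\tau\|B\|_F)/P$. Then*

$$
s=1+O(\delta),\qquad z^\top BNz=\frac{\operatorname{Tr}B}{P}+O(e_B).
$$

*Proof.* Let $k=\lambda+\operatorname{Tr}H$ and $t=\operatorname{Tr}(LH)\ge0$. The matrix $\Pi$ has rank at most $P$ and eigenvalues in $[0,1]$. By (SI.1) and Cauchy–Schwarz,

$$
k\ \ge\ k-t\ =\ 1-\frac{\operatorname{Tr}(L\Pi)}{P}\ \ge\ 1-\sqrt\gamma .
$$

So $k$, $1/k$ and $1/(k-t)$ are all $O(1)$.

Let $H_\mu$ be $H$ with sample $\mu$ removed, and let $s_\mu=\lambda+z_\mu^\top H_\mu z_\mu$. Then $1/s_\mu=G_{\mu\mu}=O(1)$. By (SI.4), $0\le\operatorname{Tr}B(H_\mu-H)\le\|B\|\|H_\mu\|$. Since $H_\mu$ is independent of $z_\mu$, (SI.2) and (SI.5) give

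$$
s_\mu=k+O(\delta),\qquad z_\mu^\top H_\mu Bz_\mu=\operatorname{Tr}(BH)+O(\tau\|B\|_F/P).
$$

Row $\mu$ of $W$ is $z_\mu^\top H_\mu/s_\mu$, and $\operatorname{Tr}(BH)=O(\operatorname{Tr}B/P)$. Hence

$$
\frac{\operatorname{Tr}(BZ^\top W)}P=\frac1P\sum_{\mu=1}^{P-1}\frac{z_\mu^\top H_\mu Bz_\mu}{s_\mu}=\frac{\operatorname{Tr}(BH)}k+O(e_B).
$$

By the definition of $N$, this says that

$$
\operatorname{Tr}(BN)=\frac{\operatorname{Tr}B}P+\frac{k-1}k\operatorname{Tr}(BH)+O(e_B). \tag{SI.6}
$$

Take $B=L$. We have $\operatorname{Tr}(LN)=k-\lambda$ by (SI.3), while $\operatorname{Tr}L/P=1-\lambda$ and $e_L\le2\delta$. So $(k-1)(k-t)/k=O(\delta)$, and therefore $k=1+O(\delta)$.

For general $B$, (SI.6) now reads $\operatorname{Tr}(BN)=\operatorname{Tr}B/P+O(e_B)$. Applying (SI.2) and (SI.5) to $z^\top Hz$ and $z^\top BNz$ proves both claims. ∎

### SI.1.4 Expected estimator and second moment

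By (SI.5), both $r$ and $\beta$ are $O(\sqrt R)$, and $|\Delta_+-\Delta|=|\beta Hz|=O(\delta\sqrt R)$. Lemma 2 and the independence of the last sample give

$$
\beta-r=O(\delta\sqrt R),\qquad \mathbb E[\,rz\mid\text{first }P-1\text{ samples}\,]=\Delta,\qquad R_*:=\mathbb Er^2=\varepsilon^2+\mathbb E|\Delta|^2. \tag{SI.7}
$$

The vector $\xi_+$ is a symmetric function of the samples. It is the average of the $P$ exchangeable vectors $(\alpha_+)_\mu z_\mu-\Delta_+$, the last of which is $\beta z-\Delta+\beta Hz$.

**The mean.** Exchangeability and (SI.7) give $\mathbb E\xi_+=\mathbb E[(\beta-r)z]+\mathbb E[\beta Hz]$. By Bessel's inequality, the first term has norm at most $\|\beta-r\|_{L^2}$. Therefore

$$
|\mathbb E\xi_+|\le C\delta\sqrt R. \tag{SI.8}
$$

**The second moment.** Let $A\succeq0$ be any deterministic matrix, with $\gamma'=\operatorname{Tr}A/P$. Put

$$
V=\mathbb E[\xi_+^\top A\xi_+],\qquad v=\sqrt{\gamma'R},\qquad \sigma=\sqrt{(\gamma'+\|A\|)R}.
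$$

Since $\|A\|_F^2\le\|A\|\operatorname{Tr}A$, we have $R\|A\|_F/P\le\sigma v/\sqrt P$ and $Re_A\le2\delta\sigma v$.

By exchangeability, $V=\mathbb E[(\beta z-\Delta)^\top A\xi_+]+\mathbb E[\beta z^\top HA\xi_+]$. In the first expectation, substitute $\xi_+=\xi+\beta Nz$ and use $\mathbb E[(rz-\Delta)^\top A\xi]=0$. This gives the exact identity

$$
V=\mathbb E[\beta^2z^\top ANz]+\mathbb E[(\beta-r)z^\top A\xi]-\mathbb E[\beta\Delta^\top ANz]+\mathbb E[\beta z^\top HA\xi_+]. \tag{SI.9}
$$

By (SI.2) and (SI.5), both $|\beta A^{1/2}Nz|$ and $|\beta A^{1/2}Hz|$ are $O(v/\sqrt P)$. In particular $(\mathbb E\,\xi^\top A\xi)^{1/2}\le\sqrt V+Cv$. We now take the four terms of (SI.9) in order.

1. By Lemma 2 and (SI.7), the first is $\gamma'\mathbb E\beta^2+O(Re_A)=\gamma'R_*+O(\delta\sigma v)$.
2. Since $z$ is independent of $\xi$, the second has absolute value at most $\|\beta-r\|_{L^2}(\mathbb E|A\xi|^2)^{1/2}\le C\delta\sqrt{R\|A\|}\,(\sqrt V+v)$.
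3. The third has absolute value at most $\mathbb E\big[|\beta|\,|\Delta|\,|ANz|\big]\le CR\|A\|_F/P\le C\delta\sigma v$.
4. By Cauchy–Schwarz, the fourth has absolute value at most $Cv\sqrt{V/P}\le C\delta\sigma\sqrt V$.

Altogether,

$$
|V-\gamma'R_*|\le C\delta\sigma(\sqrt V+v). \tag{SI.10}
$$

### SI.1.5 Generalization error

To identify $R_*$, take $A=L^2$, so that $\gamma'=\gamma$. By (SI.3) and (SI.5), $V=\mathbb E|b-\Delta_+|^2=O(R)$. So (SI.10) gives $V=\gamma R_*+O(\delta R)$. Using $\Delta_+=b-L\xi_+$ and (SI.8), we obtain

$$
R_*=\varepsilon^2+\mathbb E|\Delta_+|^2+O(\delta R)=\varepsilon^2+|b|^2+\gamma R_*+O(\delta R).
$$

Hence $R_*=R+O(\delta R)$.

Now let $A$ be the matrix of the test distribution. Equation (SI.10) becomes $|V-v^2|\le C\delta\sigma(\sqrt V+v)$. By (SI.3), $f_{\mathcal D}-f_\kappa=\Phi^\top L\xi_+$, so $V=\mathbb E\|f_{\mathcal D}-f_\kappa\|_{\tilde p}^2$. Together with (SI.8), this gives

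$$
d:=\|\mathbb Ef_{\mathcal D}-f_\kappa\|_{\tilde p}\le C\delta\sqrt{R\|A\|},\qquad |\sqrt V-v|\le C\delta\sigma. \tag{SI.11}
$$

The first bound is (3). By the bias–variance decomposition, $\sqrt{E_g}$ and $\sqrt{\widehat E_g}$ are the lengths of the planar vectors

$$
\Big(\|\bar f-\mathbb Ef_{\mathcal D}\|_{\tilde p},\ \sqrt{V-d^2}\Big)\qquad\text{and}\qquad\Big(\|\bar f-f_\kappa\|_{\tilde p},\ v\Big).
$$

These vectors are at distance at most $2d+|\sqrt V-v|$, which proves (4).

### SI.1.6 Infinitely many modes

It remains to prove (SI.11) when $M=\infty$. Truncate the kernel and the target to their first $m$ modes, and use the ridge $\lambda_m=1-P^{-1}\sum_{\rho\le m}L_{\rho\rho}$, which decreases to $\lambda$. The truncated problem has $\kappa=1$ and satisfies the same hypothesis with the same constants. Its values of $R$ and $\gamma'$ converge to the original ones, and its matrix $A$ is a compression of the original one.

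The Gram matrices converge almost surely, and their regularized inverses have norm at most $1/\lambda$. The labels converge in $L^4$ by (2). Hence the coefficients $\alpha_\mu$ converge in $L^4$.

Since $\operatorname{Tr}A=\int|L\Phi|^2d\tilde p$ is finite and $\Lambda\preceq(\|\Lambda\|+1/P)L$, the integral $\int|\Lambda\Phi|^2d\tilde p$ is finite. By (2) and Minkowski's inequality,

$$
\Big(\mathbb E\|(K-K_m)(\cdot,x^\mu)\|_{\tilde p}^4\Big)^{1/2}\le c_4^2\int\sum_{\rho>m}\eta_\rho^2\phi_\rho^2\,d\tilde p\ \longrightarrow\ 0 .
$$

Thus the truncated estimators converge to $f_{\mathcal D}=\sum_\mu\alpha_\mu K(\cdot,x^\mu)$ in mean square over the dataset and the test point. The truncations of $f_\kappa$ converge in $L^2(\tilde p)$ by Cauchy–Schwarz. So (SI.11) passes to the limit, and (3) and (4) follow as before. ∎
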